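# A Short Proof of the Characterization of Compactly epi-Lipschitzian Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Borwein–Lucet–Mordukhovich characterizations of compactly epi-Lipschitzian sets among the nonempty closed convex subsets of a real normed space. Closedness of the affine hull, finite codimension and nonempty relative interior all come from applying one algebraic projection to one inclusion.

One of the published characterizations needs a correction. It asks that the sum of the set and some finite dimensional subspace have an interior point, and it was stated for all normed spaces. We show that it is valid exactly in the barrelled ones.

*Keywords:* Compactly epi-Lipschitzian set, convex set, polar set, barrelled space

## 1. Introduction

Compactly epi-Lipschitzian (CEL) sets go back to Borwein and Strójwas [3], who enlarged Rockafellar's class of epi-Lipschitzian sets [11] so as to include all subsets of finite dimensional spaces. Borwein [1] then defined the intermediate class of epi-Lipschitz-like (ELL) sets by means of weak-star locally compact polars. Loewen [8] showed that the CEL property yields a compactness estimate for Fréchet normals.

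The convex case was treated by Borwein, Lucet and Mordukhovich [2, Theorem 2.5], who listed ten conditions on a closed convex set in a normed space. In particular, a nonempty closed convex set is CEL exactly when it is ELL, and exactly when its affine hull is closed and finite codimensional and its relative interior is nonempty. Conditions of the last kind also occur in the quasi-continuous convex functions of Joly and Laurent [5] and in the finite codimensional sets of control theory [6], [7]. For later discussions of the theorem see [9, Remark 1.27] and [4, Section 3].

The only earlier proof of the whole list known to us is that of [2]. It consists of a proposition and six lemmas, together with two results imported from [1]. An infinite halving process replaces a precompact set by a polytope. Two inductions, each adding one dimension at a time, then pass from polytopes to finite codimension and back. An alternative argument for one implication [2, Section 2.4] is also inductive, and assumes that the quasi-relative interior is nonempty.

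Our aim is a proof with no iteration, no induction and no appeal to the results of [1] or [2]. Its main step is the following. Let $C$ be convex with $0\in C$, and suppose that $C+\Sigma$ contains a ball about the origin, where $\Sigma$ is a polytope. Take *any* linear projection $Q$ onto $\operatorname{span}C$, without asking that it be continuous. Then $I-Q$ annihilates $C$, so it maps the ball into a polytope. Hence $I-Q$ is bounded and of finite rank, and $\operatorname{span}C$ is closed and finite codimensional. Applying $Q$ to the same inclusion produces a relative interior point. The second simplification is to pass from precompact sets to polytopes through the polar, which has to be treated in any case. The halving process then becomes a single subtraction.

The theorem cannot be proved exactly as printed, because its condition (v) does not imply the CEL property in every normed space. In Section 2 we prove that it does in barrelled spaces, and we prove the equivalence of the other conditions in at least their original generality, with spans taken after translating the set to contain the origin. In Section 3 we construct a counterexample for (v) in every normed space that is not barrelled. The ideas taken from earlier work are identified in Remark 2.8.

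## 2. Characterizations of CEL closed convex sets

We state the theorem, reduce it to two lemmas, and then prove the lemmas.

### 2.1. The main theorem: statement and comments

Let $X$ be a real normed space with closed unit ball $B$ and dual $X^*$. The polar of $A\subset X$ is
$$A^\circ:=\{f\in X^*: f(a)\le 1\text{ for all }a\in A\}.$$
It is convex and weak-star closed.

**Definition 2.1.** Let $C\subset X$.

(i) $C$ is *CEL* if each $x\in C$ admits a neighborhood $N_x$ of $x$, a neighborhood $U$ of $0$, a compact convex set $K$ and $\epsilon>0$ with
$$(C\cap N_x)+\lambda U\subset C+\lambda K\qquad(0<\lambda<\epsilon).$$

(ii) $C$ is *ELL* if each $x\in C$ admits a neighborhood $N_x$ of $x$, a convex set $\Omega$ whose polar is weak-star locally compact, and $\epsilon>0$ with
$$(C\cap N_x)+\lambda\Omega\subset C\qquad(0<\lambda<\epsilon).$$

**Definition 2.2.** A set $P$ is *precompact* if for each $r>0$ there is a finite set $F$ with $P\subset F+rB$. A *polytope* is the convex hull of a finite set. The space $X$ is *barrelled* if every closed convex absorbing subset of $X$ is a neighborhood of $0$.

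Every Baire normed space is barrelled. Indeed, if $W$ is closed, convex and absorbing, the closed sets $n(W\cap -W)$ cover $X$. So the symmetric convex set $W\cap -W$ has an interior point, and is therefore a neighborhood of $0$.

We keep the numbering of the conditions in [2].

**Theorem 2.3.** *Let $C$ be a nonempty closed convex subset of a real normed space $X$, and let $M:=\operatorname{span}(C-C)$. Consider these conditions.*

(i) *$C$ is CEL.*

(ii) *$0\in\operatorname{int}(C+K)$ for some compact convex set $K$.*

(iii) *$0\in\operatorname{int}(C+P)$ for some precompact set $P$.*

(iv) *$0\in\operatorname{int}(C+\Sigma)$ for some polytope $\Sigma$.*

(v) *$\operatorname{int}(C+E)\ne\emptyset$ for some finite dimensional subspace $E$.*

(vi) *$(C-x)^\circ$ is weak-star locally compact for some $x\in C$.*

(vii) *$M$ is closed and finite codimensional, and $C$ has nonempty interior in its affine hull.*

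(viii) *$C$ is ELL.*

(ix) *Some linear projection $Q$ of $X$ onto $M$ is continuous, has finite dimensional kernel, and satisfies $\operatorname{int}_M Q(C)\neq\emptyset$.*

(x) *Some continuous open linear map $Q$ from $X$ to a normed space $Y$ has finite dimensional kernel and satisfies $\operatorname{int}Q(C)\ne\emptyset$.*

*Conditions* (i)–(iv) *and* (vi)–(ix) *are equivalent. They imply* (v) *and* (x)*, which are equivalent to each other. If $X$ is barrelled, in particular if $X$ is a Baire space, all ten are equivalent.*

**Remark 2.4.** In [2], conditions (vii) and (ix) are written with $\operatorname{span}C$. Under the normalization $0\in C$ of [2, Remark 2.6], this subspace equals both $M$ and the affine hull of $C$, so the formulations agree. Some normalization is needed, since $\{1\}\subset\mathbb R$ is CEL and has empty interior in its span. Lemma 2.7 shows that "some" may be replaced by "every" in (ix).

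**Remark 2.5.** In [2], condition (x) is included for Baire spaces and condition (v) for all normed spaces. Theorem 2.3 thus assumes less for (x) and more for (v). By Proposition 3.1, its assumption is the weakest possible for both.

Apart from elementary facts about normed spaces, we use three classical theorems.

- *Banach–Alaoglu:* a norm bounded, weak-star closed subset of $X^*$ is weak-star compact.
- *Bipolar theorem:* a closed convex set $A$ containing $0$ equals $\{z\in X: f(z)\le1\text{ for all }f\in A^\circ\}$.
- *Baire:* if countably many closed sets cover a nonempty locally compact Hausdorff space, one of them has an interior point.

### 2.2. Proof of the main theorem: reduction to two lemmas

**Proof.** All ten conditions are invariant under translations of $C$, so we assume $0\in C$. Then $M=\operatorname{span}C$ is the affine hull of $C$, and $Q(C)=C$ for every projection $Q$ onto $M$. Steps 1 and 2 rest on the convexity relation
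$$y+\lambda(C-y)\subset C\qquad(y\in C,\ 0<\lambda<1).\tag{2.1}$$

*Step 1:* (iv)⇒(ii)⇒(i)⇒(iii)⇒(vi)⇒(iv).

Polytopes are compact and convex, so (iv) implies (ii).

Assume (ii), say $2rB\subset C+K$ with $r>0$. Let $x\in C$ and $y\in C\cap(x+rB)$. Then $y-x+rB\subset C+K$, that is, $rB\subset(C-y)+(K+x)$. By (2.1),
$$y+\lambda rB\subset C+\lambda(K+x)\qquad(0<\lambda<1),$$
which proves (i).

Condition (i) at $x=0$ gives $\lambda U\subset C+\lambda K$ for some $\lambda>0$, hence (iii). Lemma 2.6(a) with $A=C$ gives (iii)⇒(vi). Lemma 2.6(b) with $A=C-x$ gives (vi)⇒(iv), since a translate of a polytope is a polytope.

*Step 2:* (iv)⇒(ix)⇒(viii)⇒(vi), and (vii)⇔(ix).

Every subspace is the range of a linear projection, so Lemma 2.7 gives (iv)⇒(ix).

Assume (ix). Choose $a\in C$ and $r>0$ such that $D:=rB\cap M$ satisfies $a+2D\subset C$. Given $x\in C$, put $\Omega:=a-x+D$. If $y\in C\cap(x+rB)$, then $y-x\in D$, so $\Omega\subset C-y$. By (2.1), $y+\lambda\Omega\subset C$ for $0<\lambda<1$. Moreover, $P:=x-a+(B\cap\ker Q)$ is compact, and $\Omega+P$ contains the neighborhood
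$$\{z:\|Qz\|\le r,\ \|z-Qz\|\le1\}$$
of $0$. By Lemma 2.6(a), $\Omega^\circ$ is weak-star locally compact. This proves (viii).

Condition (viii) at $x=0$ gives $\lambda\Omega\subset C$ for some $\lambda>0$. So $C^\circ$ is a weak-star closed subset of the locally compact set $\lambda^{-1}\Omega^\circ$, and (vi) follows.

Now let $Q$ be any linear projection onto $M$, so that $\dim\ker Q=\operatorname{codim}M$. If $Q$ is continuous, $M=\ker(I-Q)$ is closed. If $M$ is closed and finite codimensional, $I-Q$ factors through the finite dimensional normed space $X/M$, so $Q$ is continuous. Hence (vii)⇔(ix).

*Step 3:* (iv)⇒(v)⇔(x), and (v)⇒(ii) when $X$ is barrelled.

For (iv)⇒(v) take $E=\operatorname{span}\Sigma$.

If $Q$ is a continuous open linear map with kernel $E$, then $Q(C+E)=Q(C)$ and $Q^{-1}(Q(C))=C+E$. So $C+E$ has an interior point if and only if $Q(C)$ has one. Each finite dimensional $E$ is the kernel of such a map, namely $X\to X/E$. Hence (v)⇔(x).

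Assume (v), and choose $c\in C$ with $0\in\operatorname{int}(C-c+E)$. The set $W:=(C-c)+(B\cap E)$ is convex, and it is closed because $B\cap E$ is compact. Each vector has a positive multiple in $(C-c)+E$. Since $C-c$ is convex and contains $0$, a smaller positive multiple lies in $W$. If $X$ is barrelled, $W$ is therefore a neighborhood of $0$, and (ii) holds with $K=(B\cap E)-c$. □

### 2.3. Proof of the main theorem: polars

**Lemma 2.6.** *Let $A\subset X$.*

(a) *If $0\in\operatorname{int}(A+P)$ for a precompact set $P$, then $A^\circ$ is weak-star locally compact.*

(b) *If $A$ is closed and convex, $0\in A$, and $A^\circ$ is weak-star locally compact, then $0\in\operatorname{int}(A+\Sigma)$ for a polytope $\Sigma$.*

**Proof.** (a) Choose $r>0$ and a finite set $F$ with $2rB\subset A+P\subset A+F+rB$. Taking suprema of $f\in A^\circ$ over these sets and subtracting $r\|f\|$, we get
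$$r\|f\|\le1+\max_F f.\tag{2.2}$$
The right side is weak-star continuous in $f$. So each point of $A^\circ$ has a neighborhood in $A^\circ$ that is weak-star closed and norm bounded, hence weak-star compact.

(b) By Baire's theorem, one of the weak-star closed sets $\{h\in A^\circ:\|h\|\le n\}$, $n\geq1$, has an interior point $g$ relative to $A^\circ$. Thus there is a nonempty finite set $F=-F$ in $X$ such that
$$h\in A^\circ,\quad \max_F(h-g)\le1\quad\Longrightarrow\quad\|h\|\le n.\tag{2.3}$$
Put $\Sigma:=\operatorname{co}F$ and $t:=1/(1+\max_F|g|)$.

Let $f\in(A+\Sigma)^\circ$. Both $A$ and $\Sigma$ contain $0$, so $f\in A^\circ$ and $\max_Ff\le1$. Hence (2.3) applies to $h:=g+t(f-g)$, and
$$t\|f\|=\|h-(1-t)g\|\le2n.$$
The set $A+\Sigma$ is closed and convex and contains $0$. By the bipolar theorem it contains $\frac{t}{2n}B$. □

### 2.4. Proof of the main theorem: projections

**Lemma 2.7.** *Let $C$ be convex with $0\in C$, and suppose that $rB\subset C+\Sigma$ for some $r>0$ and some polytope $\Sigma$. Then every linear projection $Q$ of $X$ onto $M=\operatorname{span}C$ is continuous and has finite dimensional kernel, and $C$ has nonempty interior in $M$.*

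**Proof.** Applying $I-Q$ and $Q$ to the inclusion gives
$$r(I-Q)B\subset(I-Q)\Sigma,\qquad rB\cap M\subset C+Q\Sigma.\tag{2.4}$$
A linear map, continuous or not, sends polytopes to polytopes. The first inclusion therefore shows that $I-Q$ is bounded and that its range $\ker Q$ is finite dimensional.

Write $Q\Sigma=\operatorname{co}\{m_1,\dots,m_k\}$. The set $C-C$ is convex and symmetric and spans $M$, so $M$ is the increasing union of the sets $t(C-C)$, $t>0$. Thus $m_j=t(a_j-b_j)$ with $a_j,b_j\in C$ and a common $t>0$. Setting $b:=b_1+\dots+b_k$, we have
$$m_j+tb=t\Big(a_j+\sum_{i\ne j}b_i\Big)\in tkC\qquad(1\le j\le k).$$
By convexity $Q\Sigma+tb\subset tkC$, and the second inclusion in (2.4) gives
$$tb+(rB\cap M)\subset C+tkC=(1+tk)C.$$
So $C$ contains a ball of $M$. □

This completes the proof of Theorem 2.3.

**Remark 2.8.** Several ingredients come from earlier work.

- The computation for (ii)⇒(i) is that of [2, Proposition 2.10]. The argument for (v)⇒(ii) adapts [2, Lemma 2.14], with barrelledness in place of category. The translation by $tb$ in Lemma 2.7 shortens Step 2 of [2, Lemma 2.15].
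- The link between locally compact polars and interiority, proved here as Lemma 2.6, is not new: [2] takes it from [1, Lemma 2.1]. Estimate (2.2) is of the type used by Loewen [8], and the subtraction leading to it is Rådström's cancellation [10] written for support functions.
- The proof of Lemma 2.6(b) follows the classical proof of uniform boundedness on a compact convex set [12, Theorem 2.9].

The simplification comes from (2.4), which yields the continuity of the projection before $M$ is known to be closed, and from an order of implications in which Lemma 2.6 handles (iii), (vi) and (viii) together.

## 3. Necessity of barrelledness

We now show that the assumption attached to (v) and (x) cannot be weakened.

**Proposition 3.1.** *Every real normed space $X$ that is not barrelled contains a closed convex cone that satisfies* (v) *and* (x) *but none of the other conditions of Theorem* 2.3.

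**Proof.** Let $W$ be a closed convex absorbing set that is not a neighborhood of $0$. The gauge $p$ of $W\cap-W$ is a finite, lower semicontinuous seminorm. It is unbounded on every ball: otherwise, by the triangle inequality, it would be bounded on a ball about $0$, and $W$ would be a neighborhood of $0$.

Choose $e\ne0$ and $\varphi\in X^*$ with $\varphi(e)>p(e)$, and let
$$C:=\{x\in X:p(x)\le\varphi(x)\}.$$
This is a closed convex cone containing $e$. For each $x\in X$ and all large $s$,
$$p(x+se)\le p(x)+sp(e)\le\varphi(x+se).$$
Hence $C+\mathbb Re=X$, so (v) holds and $\operatorname{span}C=X$. But $p$ is bounded on bounded subsets of $C$, so $C$ contains no ball and (vii) fails. Theorem 2.3 gives the remaining assertions. □

**Example 3.2.** Let $X$ be the space of finitely supported real sequences with the supremum norm. Taking $p=\|\cdot\|_1$, $\varphi(x)=2x_1$ and $e=(1,0,0,\dots)$ gives the closed convex cone
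$$C=\Big\{x:\ \sum_{n\ge2}|x_n|\le x_1\Big\}.$$
Here $C+\mathbb Re=X$. On the other hand, for any polytope $\Sigma$ the norm $\|\cdot\|_1$ is bounded on bounded subsets of $C+\Sigma$, so $C+\Sigma$ has empty interior. This shows directly, without Theorem 2.3, that the implication (v)⇒(iv) asserted in [2, Lemma 2.11] fails in this space.
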